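# The Best Reply Algorithm over Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best replies in resource allocation problems whose cost functions are polynomials with non-negative coefficients and maximum degree $d$. In each round, every request switches once to an allocation of minimum personal cost. A single round from the empty state is the online best reply algorithm. Repeated rounds were known to reach a constant approximation, but the constant was open even for $d=1$. We determine it for every $d$, for unweighted and for weighted requests, where cost is averaged over the rounds.

If all rounds use the same order, the constant is exactly the competitive ratio of the online best reply algorithm. The cost can stay arbitrarily close to this ratio for exponentially many rounds, and forever for weighted requests with $d\ge2$. If the order may change and the initial state is arbitrary, we also obtain the exact constant. For $d=1$ it is $81/10$ without weights and $6+4\sqrt2$ with weights. Finally, for large $d$ and any prescribed number of rounds, we construct an unweighted instance on which *every* fixed order has ratio at least $(d/110)^{d+1}$ after each round from the empty state. The price of anarchy is only $\Theta(d/\log d)^{d+1}$.

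## 1 Introduction

We consider repeated best replies in resource allocation problems with a diseconomy of scale. Each request needs one of several sets of resources, and a resource becomes more expensive as its load grows. The online best reply algorithm visits every request once and gives it the set that is cheapest for it at that time. The obvious way to improve the outcome is to visit the requests again, round after round. We ask how good the resulting allocations are in the worst case.

One application is energy-aware scheduling, where power consumption is a polynomial in the load of a machine. A scheduler may pass repeatedly through its list of tasks and move each task to the machines that are currently cheapest for it. This needs nothing beyond the current loads.

A second application is congestion games. A navigation service may assign routes to commuters as they subscribe and then refresh these routes in turn. The usual prediction for such a system is the price of anarchy, which describes the states in which nobody wants to move. Reaching these states can take exponential time. We show that until then, the correct worst-case prediction is the competitive ratio of the online algorithm.

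### 1.1 Related Work

For unweighted requests and $d=1$, the online best reply algorithm has competitive ratio $2+\sqrt5$. Christodoulou et al. [7] proved the upper bound and Bilò et al. [5] the lower bound. Klimm, Schmand and Tönnis [15], whose paper is our starting point, gave an unweighted upper bound of about $(1.523d)^{d+1}$. They also gave a proof of the weighted bound $\Psi_d^{d+1}$, where $\Psi_d^{d+1}=(d+1)(\Psi_d+1)^d$. Bilò [4] analyzed a single round by linear programming duality, and Bilò and Vinci [6] obtained matching layered instances. The one-round cases of our Theorems 1 and 3 are therefore not new.

The price of anarchy is $\Theta(d/\log d)^{d+1}$ [1], but best replies can need exponential time to reach an equilibrium [8]. Good states are reached in polynomial time if the moving request is drawn at random [12]. Under further assumptions, this also holds if small improvements are ignored [2].

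The closest work concerns exact best replies in rounds. Fanelli, Flammini and Moscardelli [9] showed that $\Theta(\log\log n)$ rounds are necessary and sufficient for a constant approximation with $n$ unweighted requests and linear costs. Fanelli and Moscardelli [10] extended this to weights and polynomials. Fanelli, Moscardelli and Skopalik [11] showed that the ratio grows essentially linearly with the number of moves that a request may make per round. These papers do not determine the constant for one move per round.

For submodular welfare maximization, Konda et al. [16] showed that further rounds do not improve the optimal one-round guarantee. For random arrivals, Bansal et al. [3] proved a lower bound for greedy load balancing under the maximum load objective.

### 1.2 Our Contribution

We give tight bounds on the average cost of best reply walks, first for unweighted requests (Theorem 1) and then for weighted requests (Theorem 3). For $d=1$ they read as follows.

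| | price of anarchy [1] | fixed order | changing orders |
|---|---|---|---|
| unweighted | $2.5$ | $2+\sqrt5\approx4.24$ | $8.1$ |
| weighted | $\approx2.62$ | $4+2\sqrt3\approx7.46$ | $6+4\sqrt2\approx11.66$ |

For weighted requests and large $d$, the two ratios are about $(1.763d)^{d+1}$ and $(2.843d)^{d+1}$.

The upper bounds hold for every initial state, up to a term that vanishes with the number of rounds. The lower bounds hold for every state from the end of the first round on, and all their best replies are unique. They start in the empty state for a fixed order and in a chosen state for changing orders. In particular, running the best reply algorithm for $k$ rounds in the same order and keeping the best outcome has the same approximation ratio for every $k$.

One might hope to avoid these bounds by choosing the fixed order at random, or optimally. Theorem 5 shows that, for large $d$, this can at most improve the constant in the base of $\Theta(d)^{d+1}$. To our knowledge, this is new even for a single round.

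All lower bounds use general sets of resources as allocations and moves with very small gains. We make no claim about lower bounds for singletons or networks.

## 2 Preliminaries

Fix an integer $d\ge1$, and let $\mathcal C_d$ be the set of polynomials with non-negative coefficients and degree at most $d$. An instance has finitely many resources $r$ with costs $c_r\in\mathcal C_d$, and requests $i\in[n]$ with weights $w_i>0$. Each request has a finite family of feasible allocations, which are sets of resources. The instance is *unweighted* if all weights are $1$.

A *state* $\mathbf S$ gives allocations to some of the requests. The load $w_r(\mathbf S)$ is the total weight using $r$, and
$$C(\mathbf S)=\sum_r w_r(\mathbf S)\,c_r(w_r(\mathbf S)).$$
Let $\mathbf S^*$ be a cheapest state that serves all requests. We write $x_r=w_r(\mathbf S^*)$ and assume $\mathrm{OPT}=C(\mathbf S^*)>0$.

The *personal cost* of an allocation $S$ for request $i$ is $\sum_{r\in S}w_ic_r(w_r^{-i}+w_i)$, where $w_r^{-i}$ is the load caused by the other requests. In a *move*, a request chooses an allocation of minimum personal cost. We say that it *pays* the corresponding summand on each chosen resource.

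In a *round*, every request moves exactly once. A *walk* is a sequence of rounds, and $\mathbf S^t$ is the state after round $t$. The initial state $\mathbf S^0$ is either empty or serves all requests. A walk is of *kind* $\theta=1$ if all rounds use the same order. Every walk is of kind $\theta=2$.

In the upper bounds, we create $\mathbf S^0$ from the empty state by a round $0$, in the order of round $1$. Its moves need not be best replies, and they pay at most $C(\mathbf S^0)$ in total. Call a move *current* until its request moves again. We use the following observation.

> $(*)$ A move is current at the end of only one round. For any request $i$, it is current directly after at most $\theta$ moves of $i$.

Let $\Phi_c(y)=\sum_{h=1}^yc(h)$. A *type* is a triple $(c,x,y)$ with $c\in\mathcal C_d$ and integers $x,y\ge0$. For a parameter $q\ge1$ and a finite list of types $(c_a,x_a,y_a)$, put
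$$P=\sum_a\Phi_{c_a}(y_a),\quad Q=\sum_aqx_ac_a(y_a+q),\quad A=\sum_ay_ac_a(y_a),\quad D=\sum_aqx_ac_a(qx_a).$$
The list is a *$\theta$-certificate* if $P<\theta Q$. Its *value* is $A/(\theta D)$.

Our constructions use *penalties*. Let $S$ and $S'$ be allocations of different requests $i$ and $j$. Add a resource with cost $\gamma z/(w_iw_j)$ to both. To every other allocation of $i$ or $j$, add a private resource of constant cost, for which the request pays as much as for using the new resource alone. Up to constants that do not affect best replies, each request then pays $\gamma$ if $S$ and $S'$ are used together, and nothing otherwise.

## 3 Unweighted Resource Allocation Problems

Let $\rho_{d,\theta}$ be the supremum of the values of all $\theta$-certificates with $q=1$.

**Theorem 1.** *Let $\theta\in\{1,2\}$, and consider unweighted instances with costs in $\mathcal C_d$.*

*(a) Every walk of kind $\theta$ with $k$ rounds satisfies*
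$$\frac1k\sum_{t=1}^kC(\mathbf S^t)\le\rho_{d,\theta}\Big(\mathrm{OPT}+\frac{C(\mathbf S^0)}k\Big).$$

*(b) For every $\varepsilon>0$ there is an $n_0$ such that, for every $k$, some instance with at most $n_0+3\log_2k$ requests has a walk of kind $\theta$ with $k$ rounds and unique best replies, in which every state from the end of round $1$ on costs at least $(\rho_{d,\theta}-\varepsilon)\mathrm{OPT}$. For $\theta=1$, the walk starts in the empty state.*

*(c) The number $\rho_{d,1}$ is the competitive ratio of the online best reply algorithm. Moreover, $\rho_{1,1}=2+\sqrt5$ and $\rho_{1,2}=81/10$.*

*Proof.* Write $\rho=\rho_{d,\theta}$. By Lemma 6 in the appendix, there is a $\nu\in[0,\rho]$ such that all types satisfy
$$yc(y)\le\theta\rho\,xc(x)+\nu\big(\Phi_c(y)-\theta xc(y+1)\big).\tag{1}$$
In a single round from the empty state, one applies (1) to the final loads. Over many rounds, the loads that requests see can be unrelated to the loads at the ends of rounds. We therefore apply (1) to a random load that dominates both. It is a least upper bound in the increasing convex order (cf. [17]).

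Fix a resource $r$ with cost $c$. Let $y_t$ be its load after round $t$, and $y_{t,i}$ its load directly after the move of $i$ in round $t$. Let $M_r$ be the total paid on $r$ in rounds $0,\dots,k$. For an integer $h\ge0$, let $N_h$ count the moves that choose $r$ and leave it with load greater than $h$.

Suppose that $r$ has $y$ users at some time. The $j$-th earliest of their current moves left load at least $j$. So at least $(y-h)_+$ of these moves are counted by $N_h$. By $(*)$,
$$\psi(h):=\max\Big\{\frac1k\sum_{t=1}^k(y_t-h)_+,\ \max_i\frac1{\theta k}\sum_{t=1}^k(y_{t,i}-h)_+\Big\}\le\frac{N_h}k.$$
The sequence $\psi$ is convex, non-increasing and eventually zero, and $\psi(0)-\psi(1)\le1$. Hence $\Pr[Z>h]=\psi(h)-\psi(h+1)$ defines a non-negative integer random variable with $\mathbb E(Z-h)_+=\psi(h)$.

Put $\alpha_0=c(1)$ and $\alpha_h=c(h+1)-c(h)$ for $h\ge1$. Then $\Phi_c(y)=\sum_h\alpha_h(y-h)_+$ and $M_r=\sum_h\alpha_hN_h$, so
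$$k\,\mathbb E\Phi_c(Z)\le M_r.$$
Every convex non-decreasing function on the non-negative integers is a constant plus a non-negative combination of the functions $(y-h)_+$. Thus
$$\sum_ty_tc(y_t)\le k\,\mathbb E[Zc(Z)].$$

For $\theta=1$, let $Z_1=Z$. For $\theta=2$, write the law of $Z$ as an equal mixture of the laws of $Z_1$ and $Z_2$, where $Z_2\le m\le Z_1$ for an integer median $m$. We claim that
$$\frac1k\sum_t(y_{t,i}-h)_+\le\mathbb E(Z_1-h)_+\qquad\text{for all $i$ and $h$.}$$
This is clear for $\theta=1$. For $\theta=2$ and $h\ge m$, the right side is $2\psi(h)$. Each unit decrease of $h$ below $m$ adds exactly $1$ to the right side and at most $1$ to the left side. This proves the claim, and so
$$\sum_tc(y_{t,i}+1)\le k\,\mathbb Ec(Z_1+1)\qquad\text{for all }i.$$

Apply (1) to $(x_r,Z_1)$ and, if $\theta=2$, also to $(0,Z_2)$. Averaging gives
$$\mathbb E[Zc(Z)]\le\rho\,x_rc(x_r)+\nu\big(\mathbb E\Phi_c(Z)-x_r\mathbb Ec(Z_1+1)\big).$$
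With the three bounds above, we obtain
$$\sum_ty_tc(y_t)\le k\rho\,x_rc(x_r)+\nu\Big(M_r-\sum_{i:\,r\in S_i^*}\sum_tc(y_{t,i}+1)\Big).$$
Now sum over $r$. In rounds $1,\dots,k$, request $i$ pays at most its personal cost for $S_i^*$. The brackets therefore sum to at most the payments of round $0$, which are at most $C(\mathbf S^0)$. Since $\nu\le\rho$, part (a) follows.

Part (b) is Proposition 2 below with $q=1$. Taking $k=1$ in (a) and (b) identifies $\rho_{d,1}$ as the competitive ratio, so $\rho_{1,1}=2+\sqrt5$ by [5, 7]. Lemma 7 gives $\rho_{1,2}$. ∎

We still have to turn certificates into walks. The idea is to move the requests without changing what they pay, so that congestion shifts between resources but never disappears. A small clock makes each of these moves strictly profitable.

**Proposition 2.** *Fix $\varepsilon>0$ and a $\theta$-certificate with parameter $q$ and value $v$. Then the statement of Theorem 1(b) holds with $v$ in place of $\rho_{d,\theta}$, for weighted instances in general and for unweighted instances if $q=1$. If $d\ge2$, a single weighted instance works for all $k$.*

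*Proof.* By adding the type $(\delta z,0,1)$ with small $\delta>0$, we may assume that some type has $y_a\ge1$ and a non-constant cost. Convexity then gives
$$P<\frac12\sum_ay_a\big(c_a(1)+c_a(y_a+1)\big).\tag{2}$$
Let $g$ be the maximum of all $x_a$ and $y_a$.

We use *levels* $\ell=1,\dots,L$. A level consists of requests $1,\dots,N$ of weight $q^\ell$. Requests are ordered by level and then by number. A resource of type $a$ and level $\ell$ has cost $q^{-\ell}c_a(q^{-\ell}z)$. It is *full* if $y_a$ requests of level $\ell$ use it. This scaling has the following consequences.

- A request of level $\ell$ that joins $h$ others of its level pays $c_a(h+1)$.
- A full resource has total cost $y_ac_a(y_a)$, and a request of level $\ell+1$ pays $qc_a(y_a+q)$ to join it.
- A resource used only by at most $x_a$ requests of level $\ell+1$ has total cost at most $qx_ac_a(qx_a)$.

In both cases below, we describe an intended walk and label some allocations as odd or even. In round $t$, the intended allocation will be a best reply whose label is the parity of $t$. All other best replies will have the opposite label, with one exception that we treat when it arises.

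To make best replies unique, we add the clock of Lemma 8. Its requests move first in every round, and its output is $t\bmod2$. We scale it so that each of its states costs at most $1$. Then we put a penalty $\eta$ between every labelled allocation and the output of opposite parity. For small $\eta>0$, the clock is unaffected, and the added resources cost at most $1$ in total.

**Case 1: $\theta=2$.** There are two teams, each with $L$ levels. For every team, level and type $a$, there are resources $u_{a,j}$ and $v_{a,j}$ for $-g<j\le N$. Request $i$ of that team and level has the allocations
$$U_i=\bigcup_a\{u_{a,j}:i-y_a<j\le i\},\qquad V_i=\bigcup_a\{v_{a,j}:i-y_a<j\le i\}.$$
If $\ell\ge2$ and $g<i\le N-g$, it also has an allocation $O_i$ on level $\ell-1$. For all $a$ and $i-x_a<j\le i$, this allocation contains $u_{a,j}$ of its own team and $v_{a,j}$ of the other team. For all other requests, $O_i$ is a private resource of personal cost $P+1$.

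Initially, team 1 uses $U$, team 2 uses $V$, and the clock is in its state after two rounds. In odd rounds, team 1 moves to $V$ in decreasing order, and then team 2 moves to $U$ in increasing order. In even rounds, the teams exchange roles. This determines the labels.

A request faces the same situation at each of its moves. Its predecessors in its team use $U$, while its successors and the whole other team use $V$. Both $U_i$ and $V_i$ then cost at most $P$, and we add private constants to make both cost exactly $P$. The allocation $O_i$ costs $2Q>P$ or $P+1$. So the intended walk has the required property.

Every state costs at least $2L(N-2g)A$. The allocations $O_i$ show that $\mathrm{OPT}\le4LND+2N(P+1)+K$, with $K$ independent of $N$ and $k$. The quotient of these bounds tends to $A/(2D)$ as first $N$ and then $L$ tend to infinity.

**Case 2: $\theta=1$.** By $P<Q$ and (2), there is an even $T\ge4$ with
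$$(T-1)Q>TP,\qquad\sum_ay_a\Big(\big(\tfrac T2-1\big)c_a(y_a+1)+\big(\tfrac T2+1\big)c_a(1)\Big)>TP.\tag{3}$$
Put $G=g(2T+1)$ and let $N>2G$. Request $i$ of a level is *inner* if $G<i\le N-G$, and *outer* otherwise.

*The intended walk.* Each level has *lanes* $b=0,\dots,T-1$. For $t\ge2$, lane $b$ has offset
$$\sigma_b(t)=2\big((b+t)\bmod T\big),$$
and it *rests* in round $t$ if this is $0$. No lane rests in round $1$. We set $\sigma_b(1)=0$ for even $b$, and $\sigma_b(1)=\sigma_b(2)-1$ for odd $b$.

Number the moves of a level by $s=(t-1)N+i$. We also count the integers $-g<s\le0$ as part of round $1$, with $i=s$. Define a resource of type $a$ and of this level by
$$r_{a,b}(s)=\begin{cases}\mathrm{spare}(a,b,i)&\text{if lane $b$ rests in round $t$},\\ \mathrm{main}(a,b,i-g\sigma_b(t))&\text{otherwise.}\end{cases}$$
The intended allocation at move $s$ is
$$S_i^t=\bigcup_{a,b}\{r_{a,b}(s-h):0\le h<y_a\}.$$
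Thus $r_{a,b}(s)$ is filled by the moves $s,\dots,s+y_a-1$.

If $r_{a,b}(s)=r_{a,b}(s')$ with $s<s'$, then $s'-s\ge N+g$. Indeed, $s$ and $s'$ lie in different rounds. If these are consecutive, the resource is a main resource and the offset has increased. Otherwise $s'-s\ge2N-2gT$.

Consequently, at move $s$, the resource $r_{a,b}(s-h)$ has $h$ other users, or at most $h$ in round $1$. For $t\ge2$, the resource $r_{a,b}(s-N-h)$ has $y_a-1-h$ other users. Hence $S_i^t$ and $S_i^{t-1}$ both cost exactly $TP$ in round $t\ge2$, and $S_i^1$ costs at most $TP$ in round $1$.

*The feasible allocations.* We have $S_i^{t+T}=S_i^t$ for $t\ge3$, and for inner requests also for $t=2$. An inner request gets the allocations $S_i^1,\dots,S_i^{T+1}$. An outer request gets separate copies of $S_i^1,\dots,S_i^{T+2}$. Each is labelled by the parity of its superscript.

An inner request of level $\ell\ge2$ also gets an allocation $O_i$. It contains the resources $\mathrm{main}(a,b,j)$ of level $\ell-1$ for all $a$, $b$ and $i-x_a<j\le i$. When the request moves, these are full in every lane that is not resting. So $O_i$ costs at least $(T-1)Q>TP$. For all other requests, $O_i$ is a private resource of personal cost $TP+1$.

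*Inner requests.* In round $t$, consider a feasible $S_i^{t'}$ other than $S_i^t$ and $S_i^{t-1}$. Call a lane *blocked* if it rests in neither round $t$ nor round $t'$, and one of the following holds.

1. $\sigma_b(t')>\sigma_b(t)$.
2. $t\ge2$, the lane does not rest in round $t-1$, and $\sigma_b(t')<\sigma_b(t-1)$.

In a blocked lane, all resources of $S_i^{t'}$ are full without $i$. In the first case they were filled in round $t$ by requests before $i$. In the second they were filled in round $t-1$ by requests after $i$. These requests exist because $i$ is inner.

At least $T/2-1$ lanes are blocked:

- If $t=1$, every even lane that does not rest in round $t'$ is blocked.
- If $t=2$, every odd lane that does not rest in round $t'$ is blocked. Its offset $\sigma_b(t')$ is even and differs from $\sigma_b(2)=\sigma_b(1)+1$.
- If $t\ge3$ and $t'=1$, every even lane that rests in neither round $t-1$ nor round $t$ is blocked. This excludes one even lane.
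- If $t\ge3$ and $t'\ge2$, every lane that rests in none of the rounds $t-1,t,t'$ is blocked. Its offset $\sigma_b(t')$ is even and differs from both $\sigma_b(t-1)$ and $\sigma_b(t)=\sigma_b(t-1)+2$.

By (3), $S_i^{t'}$ costs more than $TP$.

*Outer requests.* Let $f(t)=t$ for $1\le t\le T+2$, let $f(t)=f(t-T)$ for larger $t$, and put $f(0)=1$. Add a *controller* of weight $1$ that moves directly after the clock. Its allocations are indexed by the pairs $(f(t-1),f(t))$ and labelled by the parity of the second entry. Put a penalty $TP+1$ between such a pair and every $S_i^{t'}$ of an outer request for which $t'$ is not in the pair.

If the controller chooses $(f(t-1),f(t))$ in round $t$, then only $S_i^{t-1}$ and $S_i^t$ can be best replies of an outer request. When the controller moves in round $t\ge2$, all outer requests use superscript $f(t-1)$. The pairs without a penalty are the intended one and those ending in $f(t-1)$, which have the opposite label. Round $1$ is the exception mentioned above, as no pair has a penalty yet. We add a constant $\eta/2$ to every pair except $(1,1)$. This settles round $1$ and changes no later move.

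*The ratio.* From the end of round $1$ on, the current moves of each level are $N$ consecutive moves. Every state therefore costs at least $LT(N-g)A$. There are only $2GL$ outer requests, so the allocations $O_i$ give
$$\mathrm{OPT}\le LTND+N(TP+1)+K,$$
with $K$ independent of $N$ and $k$. The quotient of these bounds tends to $A/D$ as first $N$ and then $L$ tend to infinity.

In both cases, only the clock and $\eta$ depend on $k$. Lemma 8 gives the number of requests and the last claim. ∎

## 4 Weighted Resource Allocation Problems

Let $\Psi_{d,\theta}$ be the positive solution of $z^{d+1}=\theta(d+1)(z+1)^d$. It is unique because $z^{d+1}/(z+1)^d$ is increasing. The form $z=\theta(d+1)(1+1/z)^d$ shows that $\Psi_{d,\theta}/d\to1/W(1/\theta)$, where $W$ is the Lambert-W function.

**Theorem 3.** *For weighted instances with costs in $\mathcal C_d$, parts (a) and (b) of Theorem 1 hold with $\Psi_{d,\theta}^{d+1}/\theta$ in place of $\rho_{d,\theta}$. If $d\ge2$, then for each $\varepsilon$ the lower bound holds for an infinite walk in a single instance.*

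*Proof.* Write $\Psi=\Psi_{d,\theta}$. For the lower bound, fix $0<\zeta<\Psi$ and take the single type $(z^d,1,\lfloor\zeta q\rfloor)$. As $q\to\infty$, we have $P/q^{d+1}\to\zeta^{d+1}/(d+1)$ and $Q/q^{d+1}\to(\zeta+1)^d$. So this is a $\theta$-certificate for large $q$, and its value tends to $\zeta^{d+1}/\theta$. Now apply Proposition 2.

For the upper bound, we use a smoothness inequality as in [1, 15]. The function $u\mapsto(1+u^{1/(d+1)})^d$ is concave. Let $\lambda+\mu u$ be its tangent at $u=\Psi^{d+1}$, and put $\kappa=\theta(d+1)\mu$. Then $\lambda\ge1$, and the equation for $\Psi$ gives
$$\kappa=\frac{d\,\Psi}{(d+1)(\Psi+1)}<\frac d{d+1},\qquad\frac{(d+1)\lambda}{1-\kappa}=\frac{\Psi^{d+1}}\theta.$$
For $s\ge0$ we have $(1+s)^d\le\lambda+\mu s^{d+1}$. Dividing by $(1+s)^{d-e}$ gives $(1+s)^e\le\lambda+\mu s^{e+1}$ for $0\le e\le d$. Hence
$$xc(x+y)\le\lambda xc(x)+\mu yc(y)\qquad\text{for all $c\in\mathcal C_d$ and real $x,y\ge0$.}\tag{4}$$

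Suppose that a resource has load $y$, and order its users by their current moves. Each of them left a load of at least its own weight plus the weights of the earlier users. So these moves together paid at least
$$\int_0^yc(z)\,\mathrm dz\ge\frac{yc(y)}{d+1}\tag{5}$$
on this resource. In the notation of Section 3, $(*)$ now yields
$$\sum_ty_tc(y_t)\le(d+1)M_r,\qquad\sum_ty_{t,i}c(y_{t,i})\le\theta(d+1)M_r\quad\text{for all }i.$$
By (4), it follows that
$$\sum_{i:\,r\in S_i^*}\sum_tw_ic(y_{t,i}+x_r)\le k\lambda x_rc(x_r)+\kappa M_r.$$
Summed over $r$, the left side bounds the payments of rounds $1,\dots,k$. Thus $M=\sum_rM_r$ satisfies
$$M\le m_0+k\lambda\mathrm{OPT}+\kappa M,\tag{6}$$
where $m_0\le C(\mathbf S^0)$ is the total paid in round $0$. The claim follows from $\sum_tC(\mathbf S^t)\le(d+1)M$ and $\lambda\ge1$. ∎

We add two consequences for individual states. The contraction argument in the first one follows [9, 10].

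**Corollary 4.** *Fix $d$, and let $\rho$ be the applicable constant of Theorem 1 or Theorem 3.*

*(a) For $0<\varepsilon\le1$, every walk reaches a state that serves all requests at cost at most $(\rho+\varepsilon)\mathrm{OPT}$ within $O(\log\log(3+C(\mathbf S^0)/\mathrm{OPT})+1/\varepsilon)$ rounds.*

*(b) A walk with a fixed order from the empty state has $C(\mathbf S^t)\le(d+1)\Psi_{d,1}^{d+1}\mathrm{OPT}$ for every $t$.*

*Proof.* (a) We may assume that $\mathbf S^0$ is not empty. Let $R_t=C(\mathbf S^t)/\mathrm{OPT}\ge1$, and let $y_r$ and $y_r'$ be the loads in $\mathbf S^{t-1}$ and $\mathbf S^t$. Loads during round $t$ are at most $y_r+y_r'$, so (5) gives
$$C(\mathbf S^t)\le(d+1)\sum_rx_rc_r(x_r+y_r+y_r').$$
We have $c(x+y+y')\le3^d(c(x)+c(y)+c(y'))$, and $xc(y)\le\delta yc(y)+\delta^{-d}xc(x)$ for $0<\delta\le1$. Hence $R_t\le K(\delta^{-d}+\delta R_{t-1}+\delta R_t)$ with $K=(d+1)3^{d+1}$. Choosing $\delta=R_{t-1}^{-1/(d+1)}/(2K)$ gives $R_t=O(R_{t-1}^{d/(d+1)})$. After doubly logarithmically many rounds, $R_t=O(1)$. Apply the average bound to the next $O(1/\varepsilon)$ rounds.

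(b) Let $m_t$ be the total paid in round $t$, so $m_0=0$, and put $m^*=\lambda\mathrm{OPT}/(1-\kappa)$. Let $s<t$ be the last round with $m_s\le m^*$. Inequality (6), with round $s$ in the role of round $0$, gives
$$(1-\kappa)\sum_{u=s+1}^t(m_u-m^*)\le\kappa m_s.$$
Hence $m_t\le m^*/(1-\kappa)\le(d+1)m^*$. Finally, $C(\mathbf S^t)\le(d+1)m_t$ by (5). ∎

## 5 Resource Allocation Problems with a Free Choice of Order

So far, the order was part of the worst-case instance. We now fix the instance first.

**Theorem 5.** *For every sufficiently large $d$ and every $k$, there is an unweighted instance with costs in $\mathcal C_d$ and $2^{O(d)}$ requests with the following property. For every fixed order, the walk from the empty state satisfies $C(\mathbf S^t)\ge(d/110)^{d+1}\mathrm{OPT}$ for $t=1,\dots,k$.*

*Proof.* A second user multiplies the cost $z^d$ by $2^d$, so requests can pass on information almost for free. In round $1$, they use this to learn who has not yet arrived, and they congest the resources of these requests. From round $2$ on, they rotate around a ring.

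Assume $k\ge2$. Let $L$ be the largest odd integer at most $d/20$, and let $Y=L-1$. Split the *slots* $1,\dots,n$ into consecutive levels $\ell=4,\dots,L$, where level $\ell$ has $n_\ell=2^{L-\ell}Y$ slots. Then $n$ is even and $4Y\le n\le d\,2^{d/20}$. Put $\beta=L^d/n^2$. For $1\le h\le L$, we have $(h+1)^d\ge2^{20}h^d$ and hence $\sum_{i\le h}i^d\le2h^d$. All estimates below are for large $d$.

*Resources.* There are $n$ requests. Request $j$ *owns* the following resources.

- *Ladder resources* $u_{j,f}$ for $f=4,\dots,L$, with cost $(fz/y_f)^d$, where $y_f=\lceil f/4\rceil$. Note that $2\le f/y_f\le4$ and $f-y_f\ge3$.
- One *guard*, with cost $z^d/n$.
- Four *ring resources*, with cost $z^d/n^2$. They lie at the positions $p\in\mathbb Z_{2n}$ with $p\equiv j\pmod{n/2}$, so each position holds two ring resources.

Its allocation $O_j$ consists of everything it owns and a private constant $5^d$. Hence $\mathrm{OPT}\le2n5^d$.

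*Entry allocations.* Let $s$ be a slot of level $\ell$. A *record* is an injective map $\pi$ that assigns requests to $s$ and to all slots of lower levels. There are $2n_\ell-Y$ requests not recorded on lower levels. Distribute them, in order of their indices, as *targets* among the slots of level $\ell$. The first $Y$ slots get one target each, and the others get two.

For every slot $s$ and every record with $\pi(s)=j$, request $j$ has an *entry allocation* of level $\ell$. It contains:

- the entry token of $s$, a resource with cost $(\ell z)^d$;
- $u_{j',f}$ for every target $j'$ of $s$ and every $f$ with $f-y_f<\ell\le f$;
- $u_{j,f}$ for every $f$ with $f-y_f\ge\ell$;
- the guard and ring resources of $j$ if $\ell<L$, and all $n$ guards if $\ell=L$.

*Ring allocations.* For every slot $s$ and *phase* $t\in\{2,\dots,k\}$, request $j$ has a *ring allocation*. It contains:

- the ring token of $s$, a resource with cost $\beta z^d/10$;
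- all ladder resources of $j$;
- the ring resources at the positions $(t-2)n+s-h$ for $0\le h<Y$.

We regard it as an allocation of level $L+1$ with the one-entry record $s\mapsto j$.

*Signals.* Let $s$ and $s'$ be slots of allocations of levels $\ell$ and $\ell+1$. For every slot $v$ and request $j$, create a *signal*, a resource with cost $((\ell+2)z/2)^d$. Add it to the level-$\ell$ allocations for $s$ that record $j$ at $v$. Also add it to the level-$(\ell+1)$ allocations for $s'$ that record a different request at $v$. For $\ell=L$, add one further such signal to all entry allocations for $s$ and all ring allocations for $s'$ of phase greater than $2$.

Two allocations of adjacent levels $\ell$ and $\ell+1$ thus share a signal exactly if their records disagree, or if $\ell=L$ and the phase exceeds $2$. A shared signal costs at least $(\ell+2)^d$.

For every slot $s\ge2$ and all phases $t,t'$, add a linear resource to the ring allocations for slot $1$ in phase $t$ and for slot $s$ in phase $t'$. Its slope is $\eta(2k-t-t')$ if $t-t'\in\{0,1\}$, and $2k\eta$ otherwise. Choose $\eta>0$ so small that no request ever pays more than $\beta/20$ on these resources.

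An allocation contains at most $3n^3$ signals. At load $1$, they cost at most $3n^3(3\ell/4)^d\le\ell^d$ in an entry allocation, and at most $\beta/20$ in a ring allocation. Add a private constant to each allocation so that the constant, the signals and the linear resources, all at load $1$, cost exactly $\ell^d+s$ in an entry allocation and exactly $\beta/10$ in a ring allocation.

Now fix any order. We show by induction that its $s$-th request $j$ always chooses slot $s$. In round $1$ it takes the entry allocation with the true record, and in round $t\ge2$ the ring allocation of phase $t$. Let $\ell$ be the level of $s$.

**Case 1: round 1.** Consider a free slot of level $\ell$, with the true record on lower levels. Each of its targets was a target exactly once on every lower level. So a chosen resource $u_{j',f}$ of a target reaches load $y_f-(f-\ell)$ and costs at most $(2\ell-f)^d$. Each target therefore costs the same amount, which is at most $2\ell^d$.

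The token costs $\ell^d$, and the signals and the constant cost at most $2\ell^d$. For $\ell=L$, the guards cost at most $L^d$. The remaining resources are owned by $j$ and have load $1$. The total is at most
$$8\ell^d+L4^d+1<(\ell+1)^d.$$
It is strictly increasing in the slot, so $s$ is the best of these choices. Every other allocation costs at least $(\ell+1)^d$:

- An entry allocation of a higher level pays this for its token.
- A false record on level $\ell$ shares a signal with level $\ell-1$.
- An occupied slot of level $\ell'>\ell/2$ pays $(2\ell')^d$ for its token.
- For $\ell=4$, the allocation $O_j$ and all ring allocations cost at least $5^d$.
- For $\ell\ge5$, these allocations contain $u_{j,\ell-1}$. So do the entry allocations of levels $4\le\ell'\le\ell/2$, since then $\lfloor3(\ell-1)/4\rfloor\ge\ell'$. With $f=\ell-1$, this resource has $y_f$ other users and costs $(f+f/y_f)^d\ge(\ell+1)^d$.

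**Case 2: round 2 and $\ell<L$.** The intended allocation shares no signal. Each ladder resource of $j$ has at most one other user, namely the request of its level that has $j$ as a target. These resources cost at most $L8^d\le\beta/10$. The ring resources at position $s-h$ have at most $h+1$ other users, including their owner. They cost at most $2n^{-2}\sum_{i\le L}i^d\le4\beta$ in total. So the intended allocation costs less than $5\beta$. Every alternative costs more:

- The allocation $O_j$ and the entry allocations below level $L$ contain the guard of $j$. It has $Y$ other users and costs $n\beta$.
- Entry allocations of level $L$ cost at least $L^d$.
- The ring token of an earlier slot is occupied and costs $2^d\beta/10$.
- A ring allocation for a later slot, or of a later phase, shares a signal with an entry allocation of level $L$ that is still in use.

**Case 3: round 2 and $\ell=L$, or a later round.** No entry allocation below level $L$ is in use any more. The intended ring resources now cost $2n^{-2}\sum_{i\le Y}i^d\le2^{-18}\beta$, and the intended allocation costs less than $\beta/2$.

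At least $n-Y$ consecutive moves of other requests to ring allocations are current. So at least $n-2Y+1\ge n/2$ consecutive positions have $Y$ other users. One of them holds a ring resource of $j$. Hence $O_j$ and all entry allocations below level $L$ cost at least $\beta$. Entry allocations of level $L$ cost at least $L^d$.

Before the last move of round $2$, the other ring allocations are excluded as in Case 2. From that move on, all other ring tokens are occupied, so only the phase remains to be chosen. For one parity of the phase, the positions have $0,\dots,Y-1$ other users. For the other parity, they have $Y-1,\dots,0$. The linear resources therefore decide. If all other slots are in phase $t-1$, slot $1$ strictly prefers phase $t$. If slot $1$ is in phase $t$, every other slot strictly prefers phase $t$. This completes the induction.

After every round, the tokens alone cost at least $n\beta/10$. The ratio is therefore at least $(L/5)^d/(20n^2)$. Since $L\ge d/20-2$ and $100\cdot2^{1/10}<110$, this exceeds $(d/110)^{d+1}$ for large $d$. ∎

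## A Appendix

### A.1 Unweighted Resource Allocation Problems

The first lemma is the duality of [4, 6] in the form that we need.

**Lemma 6.** *The number $\rho=\rho_{d,\theta}$ is finite, and (1) holds for all types with some $\nu\in[0,\rho]$.*

*Proof.* We have $yc(y)\le(d+1)\Phi_c(y)$, and $xc(y+1)\le xc(x+y)$ for integers $x\ge0$. By (4), whose proof does not use Section 3, a certificate with $q=1$ satisfies
$$A\le(d+1)P<\theta(d+1)Q\le\theta(d+1)\lambda D+\kappa A.$$
Since $\kappa<1$, its value is bounded.

For $q=1$, the points $(u,v)=(P-\theta Q,\ A-\theta\rho D)$ of all finite lists form a convex cone. By the definition of $\rho$, the cone misses the open quadrant $\{u<0,\,v>0\}$. Separation gives $\nu_1,\nu_2\ge0$, not both zero, with $\nu_2v\le\nu_1u$ on the cone. The type $(1,1,0)$ gives the point $(-\theta,-\theta\rho)$, so $\nu_1\le\rho\nu_2$. Hence $\nu_2>0$, and $\nu=\nu_1/\nu_2$ works. ∎

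**Lemma 7.** *We have $\rho_{1,2}=81/10$.*

*Proof.* We check (1) for $\theta=2$, with $81/10$ in place of $\rho$ and with $\nu=18/5$. It is immediate for $c=1$. For $c(z)=z$ and $u=9x-2y$, it reads
$$u^2-\tfrac92u+\tfrac92x\ge0.$$
This holds for $x=0$ because $u\le0$, and for $x=1$ because $u$ is odd. For $x\ge2$, it follows from $u^2-\frac92u\ge-\frac{81}{16}$. Summing (1) over a certificate bounds its value by $81/10$.

Conversely, fix $\alpha>9/4$. For large integers $s$, the types $(\alpha z,1,3)$ and $(z/s^2,2s,9s)$ form a $2$-certificate, because $P-2Q\to9/2-2\alpha$. Its value is $(9\alpha+81)/(2\alpha+8)$, which tends to $81/10$ as $\alpha\to9/4$. ∎

### A.2 Clocks

The first construction below adapts the binary counter of Goles and Martínez [13] for symmetric threshold networks. The second is a small variant of the known weighted games without a pure equilibrium [12, 14].

**Lemma 8.** *For every $m\ge1$, there is an unweighted instance with $3m$ requests, costs in $\mathcal C_1$ and a fixed order with the following property. In the first $2^m-1$ rounds from the empty state, best replies are unique, and a designated output request with allocations $0$ and $1$ chooses $t\bmod2$ in round $t$. With weights and costs in $\mathcal C_2$, two requests achieve this for all rounds.*

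*Proof.* The requests are binary variables, in the order
$$b_m,a_m,\ b_{m-1},a_{m-1},\ \dots,\ b_1,a_1,\ e_1,\dots,e_m.$$
Put $V_j=(10m)^j$, $W_j=2m(V_j+1)$ and
$$F=\sum_j\Big[b_j\Big(\tfrac12-\sum_{i<j}(1-b_i)\Big)+W_j(a_j+e_j)\big(b_j-\tfrac12\big)+\big(V_je_j-(V_j+1)a_j\big)\sum_{i<j}b_i\Big].$$

We choose costs so that best replies maximize $F$. Consider a term $Juv$ of $-F$, where $u$ precedes $v$. If $J>0$, put a penalty $J$ between $u=1$ and $v=1$. If $J<0$, write it as $|J|(1-u)v-|J|v$, and put a penalty $|J|$ between $u=0$ and $v=1$. Linear terms are realized by private constants. A request that has not yet arrived then acts like the value $0$.

The choice of $W_j$ makes $a_j$ and $e_j$ strictly prefer the value of $b_j$. So when $b_j$ moves, we have $a_l=b_l$ for $l>j$, while $a_j$ and all $e_l$ still hold the values of the previous round. The coefficient of $b_j$ in $F$ is then
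$$\tfrac12-\sum_{i<j}(1-b_i)+2W_je_j+\sum_{l>j}V_l(e_l-b_l).$$
Let $h$ be the lowest index with $b_h=0$ at the start of the round. We go through the bits from the top.

- For $j>h$, the last sum vanishes and the first sum lies in $[1,m]$. So $b_j$ keeps its value.
- For $j=h$, the coefficient is $1/2$. So $b_h$ becomes $1$.
- For $j<h$, the coefficient is $\frac12+2W_j-V_h+\sum_{j<l<h}V_l\le9mV_{h-1}-V_h<0$. So $b_j$ becomes $0$.

Each round therefore increments the binary number $b_m\dots b_1$, and $b_1$ is the output.

For the weighted clock, take requests $1$ and $2$, with weights $1$ and $2$, in this order. For $u,v\in\{0,1\}$, one resource belongs to allocation $u$ of request $1$ and allocation $v$ of request $2$. Its cost is $\frac92z$ if $u=v$, and $z^2$ otherwise.

Per unit of weight, request $1$ pays $14.5$ if the two choices agree and $13.5$ otherwise. Request $2$ pays $17.5$ and $18$, respectively. Add a constant $1/2$ to allocation $0$ of request $1$. Then request $1$ starts with $1$, request $2$ always copies it, and request $1$ switches in every later round. It serves as the output. ∎
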